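# Ising Models under Huber Contamination without a Uniform Width Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For zero-field Ising models of degree $d$ and width $\omega$, Prasad, Srinivasan, Balakrishnan and Ravikumar bounded the row-wise bias under $\epsilon$-contamination by $\min\{\sqrt\epsilon,\epsilon\sqrt d\}\,\omega e^{O(\omega)}$. We study how far the width assumption can be relaxed. First, suppose that only the row being estimated has bounded width and that the covariance matrix is well conditioned. We construct models showing that $\min\{\sqrt\epsilon,\epsilon\sqrt d\}$ is then the optimal rate. Second, we show that ferromagnets whose nonzero couplings are at least $\lambda$ need no bound on width or degree. If no two spins have correlation above $1-q$, the bias for small $\epsilon$ is $O_{\lambda,q}(\epsilon)$, even in Frobenius norm. This criterion is exact: a family of such ferromagnets that is closed under attaching leaves has a modulus of continuity that is either $O(\epsilon)$ or infinite. All results are information-theoretic.

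## 1 Introduction

The zero-field Ising model with parameter $\theta$ is the distribution
$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^p .$$
In Huber's model the samples come from $(1-\epsilon)\mathbb P_\theta+\epsilon Q$, with $Q$ arbitrary. Two models within total variation distance $\epsilon$ have a common contamination [3], so no amount of data separates them. The unavoidable error is therefore governed by the *modulus of continuity*, the largest parameter distance between two such models.

Let $\theta(i)$ be the $i$th row of $\theta$, and call $\|\theta(i)\|_1$ its width. Prasad et al. [15, Theorem 3] bound the row-wise modulus by
$$\min\{\sqrt\epsilon,\epsilon\sqrt d\}\;\omega e^{O(\omega)}\tag{1}$$
when all degrees are at most $d$ and all widths are at most $\omega$. Their lower bound is $\Omega(\epsilon)$. One vertex with many strong edges makes (1) vacuous, even on a star. This raises two questions. Does the rate $\min\{\sqrt\epsilon,\epsilon\sqrt d\}$ ever occur? And what property of a model should take the place of its width?

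**Related work.** Under Dobrushin's condition, Diakonikolas et al. [7] obtain Frobenius error $O(\epsilon\log(1/\epsilon))$ in polynomial time. At large width, very little contamination can hide an edge [12], and strongly correlated spins force large sample sizes [17, 18]. With clean data, Frobenius guarantees are known under bounded width or functional inequalities [4, 5]. Growing degrees can be handled under local separation with correlation decay [2], and for spin glasses [8]. We know of no earlier dimension-free modulus bound that covers arbitrary graphs under only a minimum edge weight and a condition on pairwise correlations.

**Contributions.**

- Theorem 1 gives a lower bound matching the rate in (1), under the hypotheses that the proof of (1) uses.
- Theorem 2 replaces width and degree by the largest pairwise correlation of the ferromagnet $|\theta|$, assuming a minimum edge weight. Its bound is linear in $\epsilon$ and holds in Frobenius norm.
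- Corollary 3 shows that this criterion is exact for families of ferromagnets closed under attaching leaves. Proposition 2 gives three further limits on improving it.

**Notation.** We write $\Delta=\theta^{(2)}-\theta^{(1)}$ and $\|\Delta\|^2=\sum_{i<j}\Delta_{ij}^2$, so that $\|\Delta(i)\|_2\le\|\Delta\|$ for every $i$. The covariance matrix is $\Sigma_\theta=\mathbb E_\theta[xx^T]$. A *ferromagnet* has $\theta\ge0$, and $|\theta|$ denotes the entrywise absolute value.

## 2 A Matching Lower Bound for a Well-Conditioned Row

The proof of (1) for row $i$ uses the other rows only to bound $\Sigma_\theta$ from below [15, Propositions 4 and 5]. Accordingly, call $\theta$ *$(\omega,\kappa)$-regular at $i$* if $\|\theta(i)\|_1\le\omega$ and the eigenvalues of $\Sigma_\theta$ lie in $[1/\kappa,\kappa]$.

**Proposition 1.** *Let $\theta^{(1)},\theta^{(2)}$ be $(\omega,\kappa)$-regular at $i$, with $i$ of degree at most $d$ in both, and let $d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\le\epsilon$. Then:*

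*(a) $\|\Delta(i)\|_2\le C(\omega,\kappa)\min\{\sqrt\epsilon,\epsilon\sqrt d\}$.*

*(b) If $\theta^{(1)}$ is a ferromagnet, $\|\Delta(i)\|_2\le C(\omega,\kappa)\,\epsilon$.*

Part (a) is implicit in [15]. Our first theorem shows that it cannot be improved.

**Theorem 1.** *There are universal constants $\kappa,C$ with the following property. For every $d\ge64$ and $\epsilon\in(0,1)$, there exist two Ising models with maximum degree at most $d$ and at most $Cd$ edges, both $(1,\kappa)$-regular at a vertex $o$, such that*
$$d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\le\epsilon,\qquad \|\Delta(o)\|_2\ge\tfrac16\min\{\sqrt\epsilon,\epsilon\sqrt d\}.$$
*Every other vertex has degree at most $61$ and width at most $C\log(2\min\{d,1/\epsilon\})$.*

Taking $d$ proportional to $k$ gives the rate $\min\{\sqrt\epsilon,\epsilon\sqrt k\}$ for graphs with $k$ edges. Negative couplings are needed, by Proposition 1(b). The logarithmic width of the other rows is needed too: Remark 1 shows that no such example exists when all rows have constant width.

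The construction embeds the Hadamard code in an Ising model. The coordinates of a random codeword are pairwise independent, yet their sum is almost always exactly zero. The task is to enforce the parity checks by pairwise interactions without creating linear relations among the auxiliary spins.

## 3 Removing the Width Condition

Define
$$\rho(\theta)=\max_{i\ne j}\mathbb E_{|\theta|}[x_ix_j].$$
For $\lambda>0$ and $q\in(0,1)$, let $\mathcal M(\lambda,q)$ consist of the models, on any graph, with $\rho(\theta)\le1-q$ and all nonzero couplings at least $\lambda$ in absolute value.

For a ferromagnet, the condition on $\rho$ says that no two observed variables are near duplicates. It can be checked to within $O(\epsilon)$ from contaminated data. It holds, with $q$ independent of $p$, for forests with bounded couplings and for models in which all rows but one have bounded width.

**Theorem 2.** *Any $\theta^{(1)},\theta^{(2)}\in\mathcal M(\lambda,q)$ on the same vertex set satisfy*
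$$\min\{1,\|\Delta\|\}\le C(\lambda,q)\;d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}}).$$

The two graphs may differ, and the constant does not depend on $p$, $d$, $k$ or $\omega$. A spin of large width may be almost determined by the others, so its conditional likelihood can be nearly flat. We therefore flip whole clusters of spins, and use a percolation argument to rule out cancellation along their boundaries.

### 3.1 A dichotomy for ferromagnets

**Corollary 3.** *Let $\mathcal F$ be a family of ferromagnets with nonzero couplings at least $\lambda$, closed under attaching a leaf with coupling $\lambda$ to any vertex. Let $M(\epsilon)$ be the supremum of $\max_i\|\Delta(i)\|_2$ over pairs in $\mathcal F$ at total variation distance at most $\epsilon$.*

*(a) If $\sup_{\mathcal F}\rho<1$, then $M(\epsilon)=O(\epsilon)$ as $\epsilon\to0$.*

*(b) If $\sup_{\mathcal F}\rho=1$, then $M(\epsilon)=\infty$ for every $\epsilon>0$.*

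Thus near duplicates are the only obstruction, and no intermediate rate occurs in these families. Theorem 2 also yields a finite-sample bound without the factor $\sqrt k\,\omega e^{O(\omega)}$ of [15, Corollary 4].

**Corollary 4.** *Let $\theta^*\in\mathcal M(\lambda,q)$ be a ferromagnet with at most $k$ edges. Given $n$ contaminated samples, let $\widehat\theta$ minimize the Yatracos criterion of [15], to within $1/n$, over ferromagnets with at most $k$ edges and nonzero couplings at least $\lambda$. If*
$$\gamma:=\epsilon+\sqrt{\frac{k\log p+\log(1/\delta)}{n}}\le c(\lambda,q),$$
*then with probability at least $1-\delta$, $\widehat\theta$ has the correct graph and $\|\widehat\theta-\theta^*\|\le C(\lambda,q)\gamma$.*

### 3.2 Limits of Theorem 2

**Proposition 2.** *Let $\epsilon\in(0,1)$. The following pairs of models exist, with universal constants.*

*(a) For every $d\geq 1$: two ferromagnets with maximum degree $d+1$, nonzero couplings at least $1/d$ and $\rho\le\tanh4$, at distance $d_{\rm TV}\le\epsilon$, in which one coupling differs by at least $c\min\{1,\epsilon\sqrt d\}$.*

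*(b) For every odd $d$: two models of degree $d$ with couplings in $[-2,-1]$ and all pairwise correlations at most $1/d$ in absolute value, at distance $d_{\rm TV}\le\epsilon$, whose rows differ by $\epsilon\sqrt d/2$.*

*(c) For infinitely many $p$: two ferromagnets in $\mathcal M(\frac12,1-\tanh2)$ with different graphs, whose marginals on any $s$ coordinates are within $O(s/\log p)$ in total variation.*

By (a), the constant in Theorem 2 must grow at least as fast as $\lambda^{-1/2}$. By (b), a signed model's own correlations cannot replace those of $|\theta|$. By (c), the separation that Theorem 2 guarantees need not be visible in any marginal on $o(\log p)$ coordinates.

## 4 Discussion

Our proof gives a constant $C(\lambda,q)$ that is exponential in a polynomial of $1/\lambda$ and $1/q$. We do not know whether $\lambda^{-1/2}$ is the true dependence for fixed $q$. The estimator in Corollary 4 is not efficient, and we do not claim that its sample size is optimal for graph recovery.

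## A Useful Properties of the Random-Cluster Representation

Draw $x\sim\mathbb P_\theta$, and call an edge $e=ij$ *satisfied* if $\theta_ex_ix_j>0$. Open each satisfied edge independently with probability $r_e=1-e^{-2|\theta_e|}$, and close all other edges. Let $\eta$ be the resulting configuration and $\phi_\theta$ its law. Write $C_i$ for the open cluster of $i$, and $i\leftrightarrow j$ if $C_i=C_j$. An event is *decreasing* if closing edges preserves it, and *increasing* if its complement is decreasing.

**Proposition 3** ([9, Chapters 1 and 3], [13, Chapter 3]).

*(a) Given $\eta$, the vector $x$ is a fixed configuration with each cluster multiplied by an independent uniform sign.*

*(b) For a ferromagnet, $x$ is constant on clusters and $\mathbb E_\theta[x_ix_j]=\phi_\theta(i\leftrightarrow j)\ge\tanh\theta_{ij}$. Decreasing events are positively correlated (the FKG inequality).*

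*(c) $\phi_\theta$ is $\phi_{|\theta|}$ conditioned on the decreasing event that no open cycle has an odd number of negative couplings. Hence $\phi_\theta(A)\ge\phi_{|\theta|}(A)$ for every decreasing $A$.*

We also use two elementary bounds. Conditioning on $x_{-i}$ gives $\mathbb E_{|\theta|}[x_ix_j]\le\tanh\|\theta(i)\|_1$ for $j\ne i$. If $\mathbb P'\propto e^f\mathbb P$, the triangle inequality gives
$$d_{\rm TV}(\mathbb P,\mathbb P')\le\mathbb E|e^f-1|\,/\,\mathbb Ee^f,\tag{2}$$
with expectations under $\mathbb P$.

## B Proofs of Results in Section 2

### B.1 Proof of Proposition 1

Let $Y=\langle\Delta(i),x\rangle$ with $x\sim\mathbb P_{\theta^{(1)}}$. Consider the law that draws $x_{-i}$ from the first model and $x_i\mid x_{-i}$ from the second. It is within $\epsilon$ of the second model, and so within $2\epsilon$ of the first. Thus
$$2\epsilon\ge\tfrac12\,\mathbb E\big|\tanh\langle\theta^{(1)}(i),x\rangle-\tanh\langle\theta^{(2)}(i),x\rangle\big|\ge\frac{\mathbb E|Y|}{2\cosh^2\omega}.$$
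For (a), combine this with
$$\|\Delta(i)\|_2^2/\kappa\le\mathbb EY^2\le\|\Delta(i)\|_1\,\mathbb E|Y|,\qquad\|\Delta(i)\|_1\le\min\{2\omega,\sqrt{2d}\,\|\Delta(i)\|_2\}.$$

For (b), the inequalities of Griffiths and Lebowitz [11] state that a zero-field ferromagnet satisfies
$$0\le\mathbb E[x_ax_bx_cx_g]\le\Sigma_{ab}\Sigma_{cg}+\Sigma_{ac}\Sigma_{bg}+\Sigma_{ag}\Sigma_{bc}.$$
Hence $\mathbb EY^4\le3\kappa^2\|\Delta(i)\|_2^4$. Hölder's inequality now gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge c(\kappa)\|\Delta(i)\|_2$. ∎

### B.2 Proof of Theorem 1

We build a quadratic penalty whose zeros encode the Hadamard code. We then bound the covariance of a uniform zero, pass to finite couplings, and attach $o$.

**The code.** Let $D=2^\ell$ satisfy $D\le\min\{d,1/\epsilon\}<2D$, and take *code spins* $x_0,\dots,x_{D-1}$. For each $t\in[1,D-1]$ that is not a power of two, let $t'$ be the largest integer below $t$ with the same 2-adic valuation. Impose the check
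$$x_tx_{t-1}x_{t'}x_{t'-1}=1 .$$
There are $m=D-1-\ell$ checks. Each involves four distinct spins, and each spin lies in at most four checks.

A solution is specified by $x_0$ and one value of $x_tx_{t-1}$ for each valuation, so there are $2D$ solutions. It follows that each of the $2^m$ patterns of check values arises from exactly $2D$ vectors.

The bitwise sum $t\oplus(t-1)$ depends only on the valuation of $t$. The solutions are therefore the codewords $x_t=\pm(-1)^{\langle s,t\rangle}$, $s\in\{0,1\}^\ell$, where $t$ is read in binary. In a uniform codeword any three coordinates are independent. The sum $S=\sum_tx_t$ is $\pm D$ if $s=0$ and is zero otherwise, so $\mathbb E|S|=1$.

**The penalty.** Fix a check on spins $x_a,x_b,x_c,x_g$. Within this check, represent any spin $y$ by the bit $\hat y=(1-yx_g)/2$. A quadratic polynomial in these bits is a zero-field Ising Hamiltonian plus a constant. The check holds exactly when $(\hat x_a,\hat x_b,\hat x_c)$ has even parity.

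For each of the four even $\pi\in\{0,1\}^3$, put $(A_1,A_2,A_3)=(\hat x_a,\hat x_b,\hat x_c)\oplus\pi$. Introduce three auxiliary spins with bits $y_1,y_2,z$, and the penalty
$$A_1(1-y_1)+A_2(1-y_2)+(y_1y_2-2y_1z-2y_2z+3z)+A_3z .$$
The third term is Rosenberg's penalty for $z=y_1y_2$ [16]. The whole expression is a nonnegative integer. It vanishes exactly when $y_1\ge A_1$, $y_2\ge A_2$, $z=y_1y_2$ and $A_3z=0$.

If the check fails, some $\pi$ gives $A=111$, and that penalty is positive. If the check holds, the four triples $A$ are $000,110,101,011$ in some order. Each of the last three admits exactly one zero $(y_1,y_2,z)$. The first admits the four affinely independent zeros $000,100,010,111$.

Let $\Pi$ be the sum of all penalties. It involves at most $13D$ spins. Its zeros are the codewords, each extended in $4^m$ ways.

**Bounding the covariance.** Let $X$ be a uniform zero of $\Pi$, with code part $x$. Split a vector $v$ into its code part $v'$ and auxiliary part $v''$.

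Given $x$, the auxiliary triples are independent. Each has $A=000$ with probability $1/4$, and in that case has a fixed positive definite covariance. So, for a universal $c_0>0$,
$$c_0\|v''\|_2^2\le\mathbb E\operatorname{Var}(\langle v,X\rangle\mid x)\le3\|v''\|_2^2 .$$

The conditional mean of an auxiliary spin is an odd function on the eight satisfying patterns of its check. The four code spins form an orthonormal basis for such functions. The mean is therefore linear in them, with a coefficient vector of norm at most one. Each code spin appears in at most $48$ of these means. Hence $\mathbb E[\langle v,X\rangle\mid x]=\langle v'+Bv'',x\rangle$ for a matrix $B$ with $\|B\|_{\rm op}^2\le48$, and
$$\operatorname{Var}\langle v,X\rangle=\|v'+Bv''\|_2^2+\mathbb E\operatorname{Var}(\langle v,X\rangle\mid x).$$
Thus the covariance $\Sigma_0$ of $X$ has eigenvalues in $[1/\kappa_0,\kappa_0]$ for a universal $\kappa_0$.

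**Finite couplings.** Consider the Ising model proportional to $e^{-\Lambda\Pi}$, with $\Lambda=\log(13\cdot2^{11}D^2)$. Summing over the twelve auxiliary spins of a check gives at most $4+2^{12}e^{-\Lambda}$ if the check holds, and at most $2^{12}e^{-\Lambda}$ otherwise. The partition function is therefore at most $2D(4+2^{13}e^{-\Lambda})^m$, while the zeros contribute $2D\cdot4^m$. So
$$\zeta:=\mathbb P(\Pi>0)\le2^{11}me^{-\Lambda}\le1/(13D).$$
The covariance is $(1-\zeta)\Sigma_0+\zeta\Sigma'$ with $0\preceq\Sigma'\preceq13D\,I$. Its eigenvalues lie in $[1/(2\kappa_0),\kappa_0+1]$. Moreover $\mathbb E|S|\le1+\zeta D\le2$.

**The two models.** In $\theta^{(1)}$, add $o$ as an isolated vertex. In $\theta^{(2)}$, join $o$ to every code spin with coupling $\epsilon/4$. Row $o$ then has width at most $1/4$, and
$$\|\Delta(o)\|_2=\epsilon\sqrt D/4\ge\tfrac16\min\{\sqrt\epsilon,\epsilon\sqrt d\}.$$
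The second law is the first tilted by $f=\epsilon x_oS/4$, where $|f|\le1/4$ and $\mathbb Ee^f\ge1$. By (2), their distance is at most $2\mathbb E|f|\le\epsilon$. Their density ratio lies in $[e^{-1/2},e^{1/2}]$, so both covariance matrices are well conditioned. Finally, each check involves sixteen spins, which gives the stated bounds on degrees, edges and widths. ∎

## C Proof of Theorem 2

**Proof outline.** Assume $\Delta\neq0$, and put $w_e=|\Delta_e|$ for every pair $e$ of vertices. Since $\Delta$ is supported on the union of the two graphs, we may assume by symmetry that the edge set $E$ of $\theta^{(1)}$ satisfies
$$\sum_{e\in E}w_e^2\ge\tfrac12\|w\|^2.\tag{3}$$
Write $\phi=\phi_{|\theta^{(1)}|}$. For $e=ij$, let $\mathcal D_e$ be the decreasing event that $i\not\leftrightarrow j$ and the pairs other than $e$ between $C_i$ and $C_j$ have total weight at most $w_e/2$. On this event, those pairs cannot cancel $\Delta_e$. Set
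$$\Gamma=\|w\|^{-2}\sum_ew_e^2\,\phi(\mathcal D_e).$$
Lemma 5 shows that $d_{\rm TV}\ge\Gamma\min\{1,\|w\|\}/2304$. Lemma 6 shows that $\Gamma\ge c(\lambda,q)$. Together they prove the theorem. ∎

**Lemma 5.** *Any two distinct Ising models satisfy $d_{\rm TV}(\mathbb P_{\theta^{(1)}},\mathbb P_{\theta^{(2)}})\ge\Gamma\min\{1,\|w\|\}/2304$.*

*Proof.* Let $f=\log(\mathbb P_{\theta^{(2)}}/\mathbb P_{\theta^{(1)}})$. Under the first model,
$$d_{\rm TV}=\tfrac12\mathbb E|e^f-1|\ge\tfrac14\mathbb E\min\{1,|f|\}.$$
Given $\eta$, the function $f$ is a polynomial of degree at most two in the cluster signs. On $\mathcal D_e$, the coefficient of the product of the signs of $C_i$ and $C_j$ has magnitude at least $w_e/2$. Distinct pairs $e$ with $w_e>0$ for which $\mathcal D_e$ holds join distinct pairs of clusters. Hence
$$\mathbb E[f^2\mid\eta]\ge V/4,\qquad V:=\sum_ew_e^2\,\mathbb I\{\mathcal D_e\}\le\|w\|^2 .$$

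Bonami's lemma [14, Section 9.1] gives $\mathbb E[f^4\mid\eta]\le81\,\mathbb E[f^2\mid\eta]^2$. By the Paley–Zygmund inequality, $|f|\ge\sqrt V/4$ with conditional probability at least $1/144$. So $d_{\rm TV}\ge\mathbb E\min\{1,\sqrt V\}/2304$.

By concavity, $\min\{1,\sqrt V\}\ge V\|w\|^{-2}\min\{1,\|w\|\}$. Proposition 3(c) gives $\mathbb EV\ge\Gamma\|w\|^2$. ∎

*Remark 1.* If all widths are at most $\omega$, then all edges at $i$ and $j$ are closed with probability at least $e^{-4\omega}$, so $\Gamma\ge e^{-4\omega}$. This is why Theorem 1 needs some row of logarithmic width. At a vertex of large width this event is far too rare, and a different argument is required.

**Lemma 6.** *If $\theta^{(1)},\theta^{(2)}\in\mathcal M(\lambda,q)$ and (3) holds, then $\Gamma\ge c(\lambda,q)>0$.*

*Proof.* Throughout, $(x,\eta)$ is drawn from the ferromagnet $|\theta^{(1)}|$. Put $r_0=1-e^{-2\lambda}$ and $\beta=\frac12\log(2/q)$. By Proposition 3(b), $\phi(u\not\leftrightarrow v)\ge q$ for all $u\ne v$, and all couplings have magnitude at most $\beta$. In particular $w_e\le2\beta$, and a pair outside $E$ has weight zero or at least $\lambda$. We ignore pairs of weight zero.

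For a cluster $C$, let $W(C)=\sum_{v\in C}\sum_uw_{uv}^2$, so that $\sum_CW(C)=2\|w\|^2$. We first find many edges $e$ with an endpoint whose cluster is likely to have $W=O(w_e^2)$. We then bound $\phi(\mathcal D_e)$ for each of them.

**Step 1: finding small clusters.** Partition $E$ into the scales $F_l=\{e\in E:2^l\le w_e<2^{l+1}\}$, $l\in\mathbb Z$. Let $m_l(C)=\sum_{v\in C}\deg_{F_l}(v)$. For constants $N,K$ chosen below, call $e=ij\in F_l$

- *crowded* if $i\not\leftrightarrow j$ and both $m_l(C_i)$ and $m_l(C_j)$ are at least $N$;
- *outweighed* if it meets a cluster $C$ with $m_l(C)<N$ and $W(C)>K^2w_e^2$.

If $i\not\leftrightarrow j$ and $e$ is neither, then the event
$$\mathcal G_e=\big\{i\not\leftrightarrow j,\ \min\{W(C_i),W(C_j)\}\le K^2w_e^2\big\}$$
occurs. By (3),
$$\sum_{e\in E}w_e^2\phi(\mathcal G_e)\ge\frac q2\|w\|^2-\underbrace{\sum_{e\in E}w_e^2\,\phi(e\text{ crowded})}_{T_1}-\underbrace{\sum_{e\in E}w_e^2\,\phi(e\text{ outweighed})}_{T_2}.$$

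**Bounding $T_1$:** Applying Lemma 7 to each $F_l$ gives $T_1\le160\|w\|^2/(r_0\sqrt N)$.

**Bounding $T_2$:** Fix $\eta$ and a cluster $C$. Each scale has fewer than $N$ edges outweighed by $C$, and each of them has $w_e^2<W(C)/K^2$. Summing a geometric series over the scales, their squared weights total at most $3NW(C)/K^2$. Hence $T_2\le6N\|w\|^2/K^2$.

Choose $N$, and then $K$, so that each term is at most $q\|w\|^2/8$. Then $\sum_{e\in E}w_e^2\phi(\mathcal G_e)\ge q\|w\|^2/4$. So the edges with $\phi(\mathcal G_e)\ge q/8$ carry squared weight at least $q\|w\|^2/8$.

It suffices to bound $\phi(\mathcal D_e)$ below by a constant for each such edge. Fix one, and name its endpoints so that the decreasing event
$$\mathcal G=\{i\not\leftrightarrow j,\ W(C_i)\le K^2w_e^2\}$$
has $\phi(\mathcal G)\ge q/16$. Define
$$u_f=\frac{w_f}{w_e},\qquad a=\frac2{r_0}\log\frac{64}q,\qquad\tau=\min\Big\{\frac1{2a},\frac\lambda{4\beta}\Big\}.$$
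Call a pair $f$ *light* if $u_f\le\tau$, and *heavy* otherwise. Light pairs belong to $E$, because their weight is below $\lambda$.

**Step 2: light pairs.** When $i\not\leftrightarrow j$, let $Y$ be the sum of $u_f$ over light pairs between $C_i$ and $C_j$. We bound the probability of the decreasing event $\mathcal H=\mathcal G\cap\{Y\le\frac12\}$ by thinning the cluster of $i$ and then changing measure. Changes of measure along an exploration are familiar in percolation; see [6].

Put $r'_f=r_f(1-au_f)$ for light edges, and $r'_f=r_f$ for all other edges. Given $x$, attach independent uniform variables $U_f\in[0,1]$ to the satisfied edges. Let
$$\eta_f=\mathbb I\{U_f\le r_f\},\qquad\eta'_f=\mathbb I\{U_f\le r'_f\}.$$
Let $\tilde\eta$ agree with $\eta'$ on the edges meeting the $\eta'$-cluster of $i$, and with $\eta$ elsewhere. Then $\tilde\eta\le\eta$. For a configuration $\sigma$, the event $\tilde\eta=\sigma$ says that $\eta'=\sigma$ on the edges meeting $C_i(\sigma)$ and $\eta=\sigma$ on the rest. This is a product event in the $U_f$.

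The event $\{\eta\in\mathcal G,\ x_i=x_j\}$ has probability at least $q/32$, and on it $\tilde\eta\in\mathcal G$. When $x_i=x_j$, every edge between the $\tilde\eta$-clusters of $i$ and $j$ is satisfied. Given $(x,\tilde\eta)$, the light ones are open in $\eta$ independently, with probabilities
$$\frac{r_f-r'_f}{1-r'_f}\ge r_0au_f .$$
Any one of them being open would connect $i$ to $j$. Therefore
$$\Pr\big(\eta\in\mathcal G,\ x_i=x_j,\ Y(\tilde\eta)>\tfrac12\big)\le e^{-r_0a/2}=q/64,$$
and so $\Pr(\tilde\eta\in\mathcal H)\ge q/64$.

Let $\mu_f,\mu'_f$ be the Bernoulli laws with parameters $r_f,r'_f$. Given $x$, the density of the law of $\tilde\eta$ with respect to that of $\eta$ is
$$L(\sigma)=\prod_{f\text{ meets }C_i(\sigma)}\frac{\mu'_f(\sigma_f)}{\mu_f(\sigma_f)},$$
where products range over satisfied edges. Write $(\mu'_f)^2/\mu_f=(1+\chi_f)\nu_f$, where $\nu_f$ is a probability law and
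$$\chi_f=\frac{(r_f-r'_f)^2}{r_f(1-r_f)}\le\frac{2a^2u_f^2}q .$$
On $\mathcal G$, the sum of $u_f^2$ over pairs meeting $C_i$ is at most $K^2$. Hence
$$\mathbb E[L^2\,\mathbb I\{\mathcal G\}\mid x]\le e^{2a^2K^2/q}\sum_\sigma\ \prod_{f\text{ meets }C_i(\sigma)}\nu_f(\sigma_f)\prod_{\text{other }f}\mu_f(\sigma_f)=e^{2a^2K^2/q}.$$
The sum equals one because its terms form the law obtained by exploring $C_i$ with the $\nu_f$ and sampling the rest with the $\mu_f$. Since $\Pr(\tilde\eta\in\mathcal H)=\mathbb E[L\,\mathbb I\{\mathcal H\}]$, the Cauchy–Schwarz inequality gives
$$\phi(\mathcal H)\ge(q/64)^2e^{-2a^2K^2/q}.$$

**Step 3: heavy pairs.** Consider the increasing events $\{i\leftrightarrow j\}$ and $\{i\leftrightarrow u,\ j\leftrightarrow v\}$, where $(u,v)$ ranges over both orientations of the heavy pairs other than $e$. Each requires two distinct vertices to be connected, so each fails with probability at least $q$.

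On $\mathcal G$, at most $K^2/\tau^2$ heavy pairs meet $C_i$, so at most that many of these events occur. By Lemma 8, the decreasing event $\mathcal H'$ that none occurs satisfies
$$\phi(\mathcal H')\ge(q^2/64)^{2K^2/\tau^2+1}.$$
Finally, $\mathcal H\cap\mathcal H'\subseteq\mathcal D_e$. The FKG inequality gives $\phi(\mathcal D_e)\ge\phi(\mathcal H)\phi(\mathcal H')\ge c(\lambda,q)$. ∎

### C.1 Auxiliary lemmata

The first lemma adapts the argument of Aizenman, Kesten and Newman [1], in the form of Hutchcroft's two-ghost inequality, to an arbitrary set of edges in a finite graph. Conditioning to recover independent bonds also follows Hutchcroft [10].

**Lemma 7.** *Let $F$ be a set of edges of a ferromagnet, each with $r_f\ge r_0$. Let $m(C)=\sum_{v\in C}\deg_F(v)$. For every integer $N\ge1$,*
$$\sum_{ij\in F}\phi\big(i\not\leftrightarrow j,\ m(C_i)\ge N,\ m(C_j)\ge N\big)\le\frac{40|F|}{r_0\sqrt N}.$$

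*Proof.* Condition on $x$ and on the bonds outside $F$. The satisfied edges of $F$ are then independent. For these edges put $\xi_f=1-\eta_f/r_f$, which has mean zero and $|\xi_f|\le1/r_0$. Let $h(C)$ be the sum of $\xi_f$ over those that meet $C$. Define
$$\psi(C)=\min\{1,m(C)/N\},\qquad R=\sum_C\psi(C)h(C).$$

**Bounding $\mathbb ER$ from below:** Consider the contribution of one satisfied $f\in F$, given all other bonds. Its mean is zero if the endpoints of $f$ are already connected. If they lie in different clusters $A$ and $B$, its mean is
$$(1-r_f)\big[\psi(A)+\psi(B)-\psi(A\cup B)\big]\ge(1-r_f)\,\mathbb I\{m(A),m(B)\ge N\}.$$
The right side is the conditional probability of the event in the lemma. By Proposition 3(a), an edge between distinct clusters is satisfied with probability $1/2$. After removing the conditioning, the sum in the lemma is therefore at most $2\mathbb ER$.

**Bounding $\mathbb ER$ from above:** We have
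$$R=\sum_v\deg_F(v)\,\frac{h(C_v)}{\max\{N,m(C_v)\}}.$$
Explore $C_v$, revealing one satisfied edge of $F$ at a time. The partial sums $Z_t$ of the revealed $\xi_f$ form a martingale, which stops at the value $h(C_v)$ after at most $m(C_v)$ steps. Doob's inequality gives $\mathbb E\max_{t\le s}|Z_t|\le2\sqrt s/r_0$. Splitting dyadically by the number of steps,
$$\mathbb E\frac{|h(C_v)|}{\max\{N,m(C_v)\}}\le\sum_{l\ge0}\frac{2\sqrt{2^{l+1}N}}{r_0\,2^lN}\le\frac{10}{r_0\sqrt N}.$$
The degrees sum to $2|F|$, which proves the lemma. ∎

**Lemma 8.** *Consider finitely many increasing events under a ferromagnetic measure $\phi$, each failing with probability at least $q$. Suppose that, with probability at least $b$, at most $n$ of them occur. Then none occurs with probability at least $(qb/4)^{2n+1}$.*

*Proof.* We may take $n$ to be an integer. Call a group of events *empty* if none of them occurs. Form groups greedily, completing a group as soon as its probability of being empty drops below $b/4$. By FKG, every group, including a final incomplete one, is empty with probability at least $qb/4$.

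Suppose there were $2n+1$ complete groups. Whenever at most $n$ events occur, at least $n+1$ of these groups are empty. By Markov's inequality this has probability less than $b/2$, a contradiction. So there are at most $2n+1$ groups in all, and FKG gives the claim. ∎

## D Proofs of the Remaining Results in Section 3

### D.1 Proof of Corollary 3

Part (a) follows from Theorem 2. For (b), choose a model in $\mathcal F$ and vertices $a\neq b$ with $\mathbb P(x_a\ne x_b)\le\epsilon$. Add $m$ leaves, attached to $a$ in one model and to $b$ in the other. The law of the original spins is unchanged, and the conditional laws of the leaves agree when $x_a=x_b$. The two models are therefore within $\epsilon$, while $\|\Delta(a)\|_2=\lambda\sqrt m$. Let $m\to\infty$. ∎

### D.2 Proof of Corollary 4

By [15, Proposition 9], $d_{\rm TV}(\mathbb P_{\widehat\theta},\mathbb P_{\theta^*})$ is at most $2\epsilon$ plus twice the largest empirical deviation over the Yatracos sets. Approximate minimization adds $1/n$. These sets are halfspaces in the products $x_ix_j$ with at most $2k$ nonzero coefficients, so their VC dimension is $O(k\log p)$. The distance is thus $O(\gamma)$ with probability at least $1-\delta$.

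For small $\gamma$, all pairwise correlations then differ by at most $q/2$, so $\widehat\theta\in\mathcal M(\lambda,q/2)$. Theorem 2 gives $\|\widehat\theta-\theta^*\|\le C\gamma<\lambda$, and so the graphs agree. ∎

### D.3 Proof of Proposition 2

**(a)** Join a vertex $a$ to spins $y_1,\dots,y_d$ with coupling $1$. For $s\in[0,1]$, join a vertex $b$ to each $y_l$ with coupling $(1+s)/d$, and to $a$ with coupling $2-s\tanh1$. Every vertex other than $a$ has width at most $4$, so $\rho\le\tanh4$.

Model $s$ is model $0$ tilted by $f=sx_b(\bar y-x_a\tanh1)$, where $\bar y$ is the average of the $y_l$. Here $|f|\le2$. The law of $(x_a,y)$ has density at most $e^4$ with respect to the star without $b$. In that star, given $x_a$, the $y_l$ are independent with mean $x_a\tanh1$. Hence $\mathbb E|f|\le e^4s/\sqrt d$, and (2) gives $d_{\rm TV}=O(s/\sqrt d)$. Take $s=\min\{1,c'\epsilon\sqrt d\}$.

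**(b)** On the complete graph with $p=d+1$ vertices, compare the constant couplings $-1$ and $-(1+\epsilon/2)$. With $S=\sum_ix_i$, these laws are proportional to $e^{-bS^2/2}$ for $b=1$ and $b=1+\epsilon/2$. The value $S=0$ has the largest multiplicity, so in both models
$$\mathbb ES^2\le\sum_{m\text{ even}}m^2e^{-m^2/2}\le2 .$$
Each pairwise correlation equals $(\mathbb ES^2-p)/(pd)$, which is at most $1/d$ in absolute value. Applying (2) with $f=-\epsilon S^2/4$ gives $d_{\rm TV}\le(\epsilon/2)/(1-\epsilon/2)\le\epsilon$.

**(c)** Join vertices $a$ and $b$ by $m=2^\ell$ internally disjoint paths of length $\ell$, so that $\ell\asymp\log p$. In model $h\in\{1,2\}$, give each path edge the coupling $\operatorname{artanh}t_h$, where
$$t_h=\big(\tanh(h/m)\big)^{1/\ell}=\tfrac12+O(1/\ell).$$
In model $1$ only, add the edge $ab$ with coupling $1$.

Summing out the interior of a segment of $n$ edges leaves the coupling $\operatorname{artanh}(t_h^n)$. So $\mathbb E[x_ax_b]=\tanh2$ in both models. For large $\ell$, all nonzero couplings exceed $1/2$ and every other vertex has width below $2$. Both models therefore lie in $\mathcal M(\frac12,1-\tanh2)$.

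Take any $s$ vertices and add $a$ and $b$. The marginal on this set is an Ising model with at most $2s$ segment couplings $\operatorname{artanh}(t_h^n)$ and a coupling $2-O(s/m)$ on $ab$. For large $\ell$,
$$|t_1^n-t_2^n|\le n(0.6)^{n-1}|t_1-t_2|=O(1/\ell)$$
uniformly in $n$. The two marginal Hamiltonians thus differ by $O(s/\ell)$ everywhere, and their total variation distance is $O(s/\ell)$. ∎
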